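# How Thick Must an Online Housing Market Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online housing market of Lesca (2025), a mechanism is strongly incentive compatible (SIC) if no agent gains by misreporting her preferences, arriving late or leaving early. We ask how many agents must be present together for an individually rational and almost SIC mechanism to keep trading. Incentives are required on every instance. Trade is measured in a random market where each of $n$ agents has uniformly random preferences and attends one uniformly random day out of $T$.

We prove that the critical daily attendance $n/T$ has order $\sqrt{\log n\,\log\log n}$. Well below it, any randomized mechanism whose gain from manipulation is at most $\varepsilon$ lets at most an expected fraction $\varepsilon+o(1)$ of the agents trade. Well above it, almost all agents can trade while that gain tends to zero. We also consider deterministic mechanisms that are exactly SIC for everybody except some designated dealers. When $n/T=n^{o(1)}$, their threshold is sharp, at $\ln n$ dealers per day.

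## 1. Introduction

A housing market reallocates indivisible items, without money, among agents who each own one (Shapley & Scarf, 1974). When everybody is present at once, the top trading cycle (TTC) procedure is efficient, individually rational and strategy-proof. On an exchange website, however, participants come and go, and they can also manipulate the timing of their visit.

Lesca (2025) formalized this setting and adapted TTC to it in three ways. Two variants can trade every day, but each prevents only one of the two timing manipulations. The third is SIC, but it runs TTC only once in the lifetime of the market. The difficulty is that a patient agent must be offered the opportunities of every day of her stay. After a first exchange, she may hold an item that later participants refuse.

A crowd should ease this difficulty, because somebody in it is likely to accept any given item. A long history aggravates it, because the patient agent could hold many different items. We therefore ask how the number $w$ of agents per day must compare with the total number $n$ of agents, if a small gain from manipulation is tolerated. The manipulator keeps her full power: she knows all other reports, including future ones, and may be available for the whole timeline.

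For one-day visits with independent uniform days and preferences, the answer is
$$w^*=\sqrt{\ln n\,\ln\ln n}$$
up to constant factors. The same calculation underlies both directions. The agents of a typical day all reject a given item with probability about $e^{-w}$. For any $r$ such days, some earlier day thus has about $(\ln n)/(rw)$ items that are rejected on all $r$ of them. Going backward in time, we obtain a sequence of days along which a patient agent gets stuck with total probability about
$$\sum_{r\le (\ln n)/w}\frac{\ln n}{r\,w^2}.$$
This sum has constant order when $w$ has order $w^*$. We show that no mechanism avoids such sequences below that order, and that they are the only obstacle above it.

Our mechanism relies on a few agents, called dealers, who lend their items and take back what the others leave. This leads to a second result. Suppose that dealers are designated in advance and exempted from incentive constraints, but not from individual rationality. In the same random market with $w=n^{o(1)}$, a deterministic mechanism that is exactly SIC for all other agents needs $(1+o(1))\ln n$ dealers per day to keep them trading, and this number suffices.

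### Outline

Section 2 reviews earlier work. Section 3 gives the model and the main theorem. Section 4 proves the impossibility for thin markets, and Section 5 presents the mechanism for thick ones. Section 6 treats designated dealers.

## 2. Related Works

### 2.1 Housing Markets and Approximate Incentives

TTC is the only efficient, individually rational and strategy-proof rule of the offline market (Ma, 1994). Oren and Roth (2021) bound the approximation ratio of strategy-proof mechanisms in a barter model where items change hands repeatedly. Our notion of approximate incentive compatibility is the worst-case ordinal notion used by Kannan, Morgenstern, Roth and Wu (2015) for school choice, extended here to arrival and departure times.

Three ingredients of our mechanisms are familiar. Passing vacant items along a queue of owners resembles the waiting lists discussed by Abdulkadiroğlu and Sönmez (1999). Letting a random sample set the terms for the other agents comes from auction design (Goldberg, Hartline, & Wright, 2001). Choosing a random scale is a standard device of online algorithms (Awerbuch, Bartal, Fiat, & Rosén, 1994).

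### 2.2 Online Markets

The closest work is that of Lesca (2025), from which we take the model and the definition of SIC. It asks for SIC mechanisms with more exchanges and suggests relaxations based on limited foresight. It does not study additive approximation or market thickness.

Thickness is central to dynamic matching with binary compatibilities (Akbarpour, Li, & Oveis Gharan, 2020; Ashlagi, Burq, Jaillet, & Manshadi, 2019), where agents do not report rankings. Timing manipulations have been studied with money in double auctions (Bredin & Parkes, 2005), and in an ex ante form for random-order matching (Chakraborty & Gupta, 2026).

## 3. Preliminary

Agents have fixed names in $\{1,\dots,n\}$, and the timeline is $[0,T]$ for an integer $1\le T\le n$. Mechanisms may depend on $n$ and $T$. An *instance* $I$ consists of some of the agents. Each agent $i$ has an endowment $e_i$, a *window* $[a_i,d_i]$ and a strict order $\succ_i$ over all items of the instance. All arrival and departure times are distinct. Agent $i$ *accepts* $x$ if $x\succeq_i e_i$, and *rejects* it otherwise. She *trades* if she receives an item other than $e_i$.

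The instance $I_{<t}$ keeps the agents arriving before $t$, with their windows and with their preferences restricted to the items of these agents.

**Definition 1.** A *deterministic mechanism* $\mathcal A$ maps each instance to a bijection from its agents to its items, subject to two conditions for every agent $i$:

- it is *online*: $\mathcal A_i(I)=\mathcal A_i(I_{<d_i})$;
- it is *individually rational* (IR): $\mathcal A_i(I)\succeq_i e_i$.

A *mechanism* is a lottery over deterministic mechanisms.

**Definition 2.** A mechanism is *$\varepsilon$-SIC for agent $i$* if the following holds for every instance $I$ containing $i$. Whenever $I'$ is obtained from $I$ by changing her preferences and replacing her window by a subinterval,
$$\Pr[\mathcal A_i(I)\succeq_i x]\ \ge\ \Pr[\mathcal A_i(I')\succeq_i x]-\varepsilon\qquad\text{for every item }x.$$
It is *$\varepsilon$-SIC* if this holds for all agents. SIC means $0$-SIC.

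Equivalently, no misreport gains more than $\varepsilon$ in expectation, for any utility in $[0,1]$ consistent with $\succ_i$. A mechanism that does nothing with probability $1-\varepsilon$ is trivially $\varepsilon$-SIC.

*Day* $s\in\{1,\dots,T\}$ is the interval $(s-1,s)$, and its *noon* is $\tau_s=s-\frac12$. The *day-$s$ window* of agent $j$ is $[\tau_s-\frac j{3n},\tau_s+\frac j{3n}]$.

An agent is *short* if exactly one noon lies in the interior of her window, and *long* if at least two do. The *agents of day $s$* are the short agents whose noon is $\tau_s$. Their endowments are the *items of day $s$*.

**Definition 3.** In the *random market*, each of the $n$ agents has her day-$s$ window for a uniformly random $s$, and uniformly random preferences. All these draws are independent. The *thickness* is $w=n/T$.

We generate preferences from independent *values* $v_j(x)$, uniform on $[0,1]$, and write $u_j=v_j(e_j)$. Given $u_j$, agent $j$ rejects each other item independently with probability $u_j$. The *rank* of an item is its position in her order, the best being $1$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

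**Theorem 1.** *For every $\eta\in(0,1)$ there are $C_1,C_2>0$ such that the following holds in the random market for all sufficiently large $n$.*

1. *If $w\le C_1w^*$, then for every $\varepsilon\ge0$ and every $\varepsilon$-SIC mechanism, each agent trades with probability at most $\varepsilon+\eta$.*
2. *If $w\ge C_2w^*$, there is an $\eta$-SIC mechanism under which each agent trades with probability at least $1-\eta$ and receives an item of expected rank at most $\eta n$.*

If all agents have one-day windows as above, induction on the days shows that each receives an item of her own day. The next observation describes the effect of one patient agent.

**Observation 2.** *Let $\mathcal A$ be deterministic. In instance $J$, let $i$ have window $[0,T]$ and let all others have one-day windows. Put $z_0=e_i$ and $z_s=\mathcal A_i(J_{<s})$. If $z_s\ne z_{s-1}$, then $z_s$ is an item of day $s$ that $i$ accepts, and $z_{s-1}$ goes to an agent of day $s$ who accepts it.*

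*Proof.* The agents of days $1,\dots,s$ receive the same items in $J$ and in $J_{<s}$, and $z_s$ is the only item of $J_{<s}$ that they leave. Hence $z_s$ and the items received on day $s$ are, together, $z_{s-1}$ and the items of day $s$. Acceptance follows from IR. ∎

**Example 1.** Agent 1 has window $[0,2]$ and preferences $e_3\succ_1e_2\succ_1e_1$. Agent 2 comes on day 1 and agent 3 on day 2. Each accepts only $e_1$ and her own item. Suppose that agent 1 surely trades when she reports a single day, whichever it is. Then $\varepsilon$-SIC gives $\Pr[z_1=e_2]\ge1-\varepsilon$ and $\Pr[z_2=e_3]\ge1-\varepsilon$. These events are disjoint because agent 3 rejects $e_2$, so $\varepsilon\ge\frac12$.

## 4. Thin Markets

The following proposition is the first part of Theorem 1. Its proof finds a long version of Example 1 inside the random market, among the days on which the mechanism chooses to trade.

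**Proposition 3.** *Let $\eta\in(0,1)$ and $W=\sqrt{\eta/32}\,w^*$. If $n$ is sufficiently large and $w\le\eta W/8$, then under any $\varepsilon$-SIC mechanism each agent trades in the random market with probability at most $\varepsilon+\eta$.*

*Proof.* Fix an agent $i$. In this proof, the agents and items of a day exclude $i$ and $e_i$. Set
$$B=\lceil n^{2/3}\rceil,\qquad R=\Big\lfloor\frac{\ln n}{2W}\Big\rfloor,\qquad t_r=\Big\lfloor\frac Rr\Big\rfloor\quad(1\le r\le R).$$
For large $n$ we have $1\le t_r\le W$ and $rt_rW\le\frac12\ln n$. Moreover, $t_r\ge R/(2r)$ and $\ln R=(\frac12+o(1))\ln\ln n$. Therefore
$$\frac\eta2\sum_{r=1}^R\frac{t_r}W\ \ge\ \frac{\eta R\ln R}{4W}=2+o(1).\tag{1}$$

*Good days.* Condition on the preferences of $i$ and on the days and values of the others. Let $q_s$ be the probability that $i$ trades if her day is $s$. Since the mechanism is online, $q_s$ does not depend on the values of agents of later days.

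Call a day *regular* if it has at most $W$ agents and the sum of $\ln(1/u_j)$ over them is at most $W$. Both quantities have expectation at most $w$. By Markov's inequality, a day is irregular with probability at most $2w/W\le\eta/4$. Call day $s$ *good* if it is regular and $q_s\ge\varepsilon+\eta/2$.

We show that with high probability there are at most $RB$ good days. Since $RB=o(T)$, agent $i$ then trades with probability at most $\varepsilon+\eta/2+\eta/4+o(1)$, as required. From now on, the preferences of $i$ and the days of the others are fixed.

*Choosing a sequence of days.* For an increasing sequence of days ending with $s$, let $J(\dots,s)$ be the following instance. It contains the agents of days $1,\dots,s$, and agent $i$ with window $[0,T]$. Besides $e_i$, she accepts exactly the items of the days in the sequence, and she prefers later days to earlier ones. Her remaining comparisons follow the names of the owners.

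Cut the good days, in chronological order and as far as they exist, into blocks $\mathcal B_R,\mathcal B_{R-1},\dots,\mathcal B_1$ of $B$ days each. For $1\le r\le R+1$, a *suffix of length $r$* is an increasing sequence $\sigma$ of $r$ regular days such that $\mathcal B_R,\dots,\mathcal B_r$ exist and precede its first day. The condition on blocks is empty for $r=R+1$.

We define a sequence $\pi(\sigma)\in\mathcal B_R\times\dots\times\mathcal B_r$ by downward induction on $r$. For $r=R+1$ it is empty. Let $r\le R$ and $s\in\mathcal B_r$. Then $(s,\sigma)$ is a suffix of length $r+1$, so $\pi(s,\sigma)$ is defined.

Let $X(s,\sigma)$ consist of the $t_r$ items of day $s$ that $i$ is most likely to receive in $J(\pi(s,\sigma),s)$. Ties are broken by name, and we take all items of the day if there are fewer than $t_r$. Say that $s$ *suits* $\sigma$ if every agent of the days in $\sigma$ rejects every item of $X(s,\sigma)$.

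Put $\pi(\sigma)=(\pi(s,\sigma),s)$ for the first $s\in\mathcal B_r$ that suits $\sigma$. If there is none, use the first day of $\mathcal B_r$ and say that $\sigma$ *fails*.

*No suffix fails.* By induction, for a suffix $\sigma$ of length $r$, the sequence $\pi(\sigma)$ is determined by:

- all the $u_j$;
- the values of the agents of days before $\sigma$;
- the values that the agents of $\sigma$ give to items of the days in $\mathcal B_R,\dots,\mathcal B_r$.

Fix any increasing sequence $\sigma$ of $r\le R$ days, and reveal the first two kinds of data. They determine whether $\sigma$ is a suffix and, if so, the blocks $\mathcal B_R,\dots,\mathcal B_r$. Next reveal the values that the agents of $\sigma$ give to items of $\mathcal B_R,\dots,\mathcal B_{r+1}$. Now every $X(s,\sigma)$ with $s\in\mathcal B_r$ is determined, while the values of the agents of $\sigma$ for these items remain unrevealed.

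The days of $\mathcal B_r$ therefore suit $\sigma$ independently. By regularity, each does so with probability at least $e^{-rWt_r}\ge n^{-1/2}$. So $\sigma$ is a failing suffix with probability at most $\exp(-n^{1/6})$. There are at most $Rn^R=\exp(O(\ln^2n))$ sequences, and thus with high probability no suffix fails.

*The contradiction.* Suppose that no suffix fails and that there are more than $RB$ good days. Take a good day $s_0$ after $\mathcal B_1$. Write
$$\pi(s_0)=(s_R,\dots,s_1),\qquad X_r=X\big(s_r,(s_{r-1},\dots,s_0)\big).$$
Let $J=J(s_R,\dots,s_1)$. Its truncation at time $s_r$ is $J(s_R,\dots,s_r)$, the instance used to define $X_r$.

In that instance, the items of day $s_r$ are the favorites of $i$. By reporting her day-$s_r$ window and her original preferences, she obtains one of them with probability $q_{s_r}\ge\varepsilon+\eta/2$. When truthful, she therefore obtains one with probability at least $\eta/2$. There are at most $W$ of them. In the notation of Observation 2, this gives
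$$\Pr[z_{s_r}\in X_r]\ \ge\ \frac\eta2\cdot\frac{t_r}W .$$

If $z_{s_r}\in X_r$, the item $z_s$ never changes again. Indeed, a change could only occur on one of the days $s_{r-1},\dots,s_1$, and all their agents reject it. Agent $i$ then ends with an item of day $s_r$. These $R$ events are thus disjoint, which contradicts (1). ∎

## 5. Sampled Pool Procedure

### 5.1 Dealers

Let $D$ be a set of names. Agents outside $D$ are *customers*. The *dealers of day $s$* are the agents of day $s$ in $D$, and they form the set $D_s$. Long agents in $D$, and agents present at no noon, will keep their endowments.

Fix integers $p\ge1$ and $h\ge0$. A dealer of day $s$ is *flexible* if she rejects at most $h$ endowments of $D_s$. An item is *liquid on day $s$* if at least $h+2p$ members of $D_s$ accept it, and *illiquid* otherwise. When there are at least $p$ flexible dealers, the first $p$ by name are the *lenders*.

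The following lemma shows that the lenders can be repaid with arbitrary liquid items.

**Lemma 4.** *Suppose that day $s$ has $p$ lenders. Let $x_1,\dots,x_p$ be distinct liquid items, none of which is the endowment of a non-lender in $D_s$. These items and the non-lenders' endowments can be allocated to $D_s$ so that every dealer accepts her item.*

*Proof.* Consider $l=1,\dots,p$ in turn. At least $h+2p$ dealers accept $x_l$. At most $p$ of them are lenders, at most $p-1$ were chosen earlier, and at most $h$ own an item that the $l$-th lender rejects. Choose any other one, give her $x_l$, and give her endowment to the $l$-th lender. Non-lenders who are never chosen keep their endowments. ∎

### 5.2 The Procedure

Fix an integer $c\ge2$ and put
$$m=\frac wc,\qquad k_0=\Big\lfloor\frac m{40\,c\,2^c}\Big\rfloor,\qquad G=2^ck_0,\qquad p=cG,\qquad h=\Big\lfloor\frac m{20}\Big\rfloor,$$
$$g=\Big\lceil\frac{cw}G\Big\rceil,\qquad K=\Big\lfloor\frac{k_0}{c(g+c)}\Big\rfloor .$$
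There will be $G$ pools of $c$ items, queues of length at most $g$, and room for at most $K$ long customers per day. Note that $p\le m/40$ and $h+2p\le m/10$. As $w$ grows, $g$ stays bounded and $K$ grows linearly. We assume that $w$ is large enough that $k_0\ge1$ and $K\ge c$.

The procedure must close on days that complete a sequence like that of Section 4. The next definition describes such sequences.

**Definition 4.** A day is *ready* if it has at least $p$ flexible dealers and the endowment of each of its dealers is accepted by at least $2m/5$ of its other dealers.

A *trap ending on day $s_0$* consists of ready days $s_r<\dots<s_1<s_0$, with $r\ge1$, and nonempty sets $X_1,\dots,X_r$. Each $X_l$ contains items of day $s_l$ that are illiquid on all of the days $s_{l-1},\dots,s_0$. The *size* of the trap is $\sum_l|X_l|$.

Given an integer $\kappa$, day $s$ is *open* if all of the following hold:

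- it is ready;
- the endowment of every customer present at its noon is liquid;
- every trap ending on it has size at most $k_0/c$;
- at most $\kappa$ long customers are present at its noon.

To *serve* a short customer from a pool means to swap her endowment with her favorite item in the pool, provided that she prefers that item.

> **Algorithm 1: Sampled pool procedure**
>
> Make the following independent draws once. Put each name in $D$ with probability $1/c$, and give each name a uniform *label* in $\{1,\dots,G\}$. Draw $\kappa$ uniformly from $\{1,\dots,K\}$, and $k$ uniformly from $\{2k_0,4k_0,\dots,2^ck_0\}$.
>
> At the noon of each open day $s$:
>
> 1. Split the lenders' endowments, by name, into $G$ pools of $c$ items. The *queue* of pool $\lambda$ lists the short customers of the day with label $\lambda$ in order of name, cut after the first $g$.
> 2. Without moving any item, compute the set $O_s(\lambda)$ of all items that would ever lie in pool $\lambda$ if its queue were served in order. Let $O_s=\bigcup_\lambda O_s(\lambda)$.
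> 3. Consider the long customers present, in order of name. Let $Z$ be the current customer's $k$ favorite items in $O_s$, and call the worst of them her *score*. She *bids* if she prefers this score to her endowment and to all her earlier scores.
>
>    If she bids while holding an illiquid item, the bid *fails*. If she bids while holding a liquid item, draw $y$ uniformly from the items of $Z$ whose pool is unvisited. Serve that pool's queue just until $y$ is in the pool, swap $y$ with the item she holds, and mark the pool *visited*.
> 4. Serve the entire queue of each unvisited pool.
> 5. Return the $p$ items now in the pools to the dealers, using Lemma 4.
>
> Each agent departs with the item she holds.

The sets $O_s(\lambda)$ are disjoint, each has at most $g+c$ items, and $|O_s|\ge p\ge k$. Visited pools account for at most $K(g+c)\le k/2$ items. The draw in step 3 is therefore well defined, and
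$$\text{whatever happened earlier, it selects any given item with probability at most }2/k.\tag{2}$$

Every item in a pool is liquid, and none is the endowment of a non-lender of that day. So step 5 is possible. Agents only ever receive items that they accept. The decisions at $\tau_s$ use only $I_{<\tau_s}$ and involve only agents who are present. Hence Algorithm 1 is online and IR.

**Proposition 5.** *Algorithm 1 is $(7/c)$-SIC.*

*Proof.* Fix an instance, an agent $i$, a misreport and a set $U=\{y:y\succeq_ix\}$. We bound the increase in the probability that she receives an item of $U$. By IR we may assume $e_i\notin U$. The event $i\in D$ contributes at most $1/c$, so we condition on a set $D$ with $i\notin D$. A report containing no noon yields $e_i$ and can be ignored.

*Agent $i$ is truly short.* Her misreport concerns the same day. It changes neither whether that day is open, nor her place in a queue, nor the pool that she faces if served. If her pool is unvisited when she is truthful, she receives the best outcome that any such report could give. By (2), the pool is visited with probability at most $2K(g+c)/k\le1/c$. This bounds her gain.

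*Failure of a last bid.* We claim that, under any long report that leads to a bid, her last bid fails with probability at most $1/c$. Fix all initial draws, which determine her bidding days. For each bidding day but the last, consider the items of that day that are illiquid on all her later bidding days. The nonempty sets among these form a trap ending on her last bidding day. That day is open, so they contain at most $k_0/c$ items in total.

Her endowment is liquid on every bidding day, so her first bid succeeds. If her last bid fails, the item drawn at her last successful bid was illiquid at every later bid, and so belongs to one of these sets. By (2), this has probability at most $(2/k)(k_0/c)\le1/c$.

*Agent $i$ is truly long.* Consider a noon in her reported window. The first three conditions for opening that day are the same under both reports. Indeed, the dealers and the customers present are the same, and she is not an agent of an earlier day in either case.

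The fourth condition differs only if she pretends to be short and $\kappa$ equals the number of other long customers at that single noon. This has probability at most $1/K\le1/c$. Condition on any other value of $\kappa$ and on the labels of the other agents.

Let $\mu$ be the maximum of $|U\cap O_s|$ over the open days whose noon is in her true window, computed under her truthful report. Put $\mu=0$ if there is no such day. The number $\mu$ depends neither on $k$ nor on her label.

Suppose that $k\le\mu$. When she is truthful, one of her scores lies in $U$. Her last bid has her best score, so its set $Z$ is contained in $U$. By the claim, she receives an item of $U$ with probability at least $1-1/c$, and her gain is at most $1/c$.

Suppose that $k>\mu$. A long misreport leaves $O_s$ unchanged on the days she attends. By the claim and (2), it yields an item of $U$ with probability at most $1/c+2\mu/k$. A short misreport on day $s$ yields either $e_i$ or an item of the truthful set $O_s(\lambda)$, where $\lambda$ is her label. This is because the customers ahead of her form an initial segment of the truthful queue. Her label is uniform, so she receives an item of $U$ with probability at most $\mu/G\le\mu/k$.

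The possible values of $k$ double at each step, so $\sum_{k>\mu}2\mu/k\le4$. Averaging over the $c$ values of $k$ bounds her gain by $1/c+4/c$. The two excluded events add $2/c$. ∎

### 5.3 Trade in the Random Market

It remains to show that most days are open. Throughout this subsection, $c$ is fixed and
$$w\ge C_2w^*,\qquad C_2=200\,c^2\,2^{c/2}.$$

**Lemma 6.** *In the random market, with high probability, no day has more than $w^2$ agents and every trap has size at most $k_0/c$.*

*Proof.* By Chernoff's bound, some day has more than $w^2$ agents with probability at most $n2^{-w^2}=o(1)$. Condition on the days, on $D$ and on all $u_j$, assuming that there is no such day. Put $S_s=\sum_{j\in D_s}(1-u_j)$.

Suppose that $S_s<m/5$. A given dealer's endowment is accepted by at least $2m/5$ other dealers with probability at most $e^{-m/15}$, independently for different endowments. A ready day has more than $2m/5$ dealers, so day $s$ is ready with probability at most $e^{-2m^2/75}=o(1/n)$. Hence, with high probability, all ready days satisfy $S_s\ge m/5$.

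On a day with $S_s\ge m/5$, an item of an earlier day is illiquid with probability at most $e^{-m/40}$, since $h+2p\le m/10$. These events are independent for different pairs of an item and a day.

Consider such days $s_r<\dots<s_0$ and sets $X_l$ of items of day $s_l$. Put
$$Q_l=\sum_{l'\le l}l'\,|X_{l'}|,\qquad \Lambda=\frac{240\ln n}m .$$
The illiquidity conditions of a trap hold with probability at most $e^{-mQ_r/40}$. If $Q_r\ge r\Lambda$, this is at most $n^{-3r}\prod_le^{-m|X_l|/80}$. Summing over all days and sets with this $r$ gives, for large $n$, at most
$$n^{r+1}\,n^{-3r}\,\big(1+e^{-m/80}\big)^{rw^2}\ \le\ (2/n)^r .$$
The sum over $r\ge1$ is $o(1)$.

With high probability, then, every trap satisfies $Q_r<r\Lambda$. Removing the earliest days of a trap leaves a trap, so $Q_l<l\Lambda$ for all $1\le l\le r$. Since the sets are nonempty, $r(r+1)/2\le Q_r$, which gives $r<2\Lambda\le\ln n$. Summation by parts yields
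$$\sum_{l=1}^r|X_l|=\frac{Q_r}r+\sum_{l=1}^{r-1}\frac{Q_l}{l(l+1)}\le\Lambda(1+\ln r)\le2\Lambda\ln\ln n\le\frac{480\,c\,w}{C_2^2}.$$
The last quantity is less than $w/(80c^32^c)$, which is at most $k_0/c$. ∎

**Proposition 7.** *Under Algorithm 1 in the random market, each agent trades with probability at least $1-3/c-o(1)$ and receives an item of expected rank at most $(3/c+o(1))n$.*

*Proof.* Condition on agent $i$ being a customer of day $s$. The sum $S_s$ has mean $(\frac12-o(1))m$ and variance at most $m$. Thus $S_s\ge0.46m$ with high probability. In that case, each item of the day is accepted by at least $2m/5$ dealers other than its owner, except with probability $e^{-\Omega(m)}$. A union bound covers $w^2$ items.

Given $D_s$, the numbers of endowments of $D_s$ rejected by its members are independent and uniform on $\{0,\dots,|D_s|-1\}$. With high probability $|D_s|>h$. The number of flexible dealers is then binomial with mean $h+1\ge2p$, and is at least $p$ with high probability. There are no long agents. Together with Lemma 6, this shows that the probability that $i$ is a customer on a closed day is $o(1)$.

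The expected number of other agents with her day and label is at most $w/G$. She is therefore cut from her queue with probability at most $w/(Gg)\le1/c$. She belongs to $D$ with probability $1/c$. Altogether, she is served with probability at least $1-2/c-o(1)$.

Whether she is served, and which $c$ items she sees, are independent of her preferences. When served, she receives the best of $c+1$ items. This is her endowment with probability $1/(c+1)$, and its expected rank is $(n+1)/(c+2)$. ∎

Taking $c=\lceil7/\eta\rceil$ in Propositions 5 and 7 completes the proof of Theorem 1.

## 6. Designated Dealer Procedure

We now fix $D$ in advance and require exact SIC for every customer. Dealers have the same random preferences as everybody else, and IR still applies to them. Let $m=|D|/T$ be the expected number of dealers per day, and fix $\delta\in(0,1)$.

Algorithm 2 uses the notions of Section 5.1 with a fixed integer $p$ and $h=\lfloor\sqrt m\rfloor$. It is deterministic and runs in polynomial time.

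> **Algorithm 2: Designated dealer procedure**
>
> A day is *open* if it has at least $p$ flexible dealers and every item that arrived before its noon is liquid. At the noon of each open day:
>
> 1. Put the lenders' endowments in a single pool.
> 2. Consider the customers present, in order of name. Each removes her favorite item from the pool, if there is one that she prefers to her *endowment*. If she does and is short, she puts her endowment in the pool. If she does and is long, she keeps the better of this item and the one she holds, and sets the other aside.
> 3. Return the $p$ items in the pool or set aside to the dealers, using Lemma 4.

The procedure is online and IR for the same reasons as Algorithm 1.

**Proposition 8.** *Algorithm 2 is SIC for every customer. If $m\ge(1+\delta)\ln n$, each customer trades in the random market with probability at least $p/(p+1)-o(1)$.*

*Proof.* Suppose that customer $i$ is present at $\tau_s$. Whether the day is open does not otherwise depend on her report. The pool that she sees depends only on the reports of the dealers and of the customers ahead of her. In particular, it does not depend on what those customers obtained on earlier days. She ends with the best item, according to her reported order, among $e_i$ and the pools that she sees. Shortening her window only removes pools, so no misreport helps.

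We show that day $s$ is open with high probability. As in Proposition 7, it has at least $p$ flexible dealers with high probability, because $h\to\infty$ and $h=o(m)$.

For $\rho\in(0,1)$, let
$$\varphi(\rho)=-\int_0^1\ln\big(\rho+(1-\rho)u\big)\,du=1+\frac{\rho\ln\rho}{1-\rho}.$$
Choose $\rho$ small enough that $(1+\delta)\varphi(\rho)>1$. Condition on $D_s$ and on the $u_j$, and let $Y$ be the number of dealers who accept a given item. Markov's inequality applied to $\rho^Y$ gives
$$\Pr[Y<h+2p]\ \le\ \rho^{-(h+2p)}\prod_{j\in D_s}\big(\rho+(1-\rho)u_j\big).$$
This also holds if a dealer owns the item, since her factor is then only $\rho$.

The logarithm of the product has mean $-\varphi(\rho)m$ and variance $O(m)$. With high probability, the right-hand side is therefore $e^{-(\varphi(\rho)-o(1))m}=o(1/n)$. A union bound shows that all items are liquid with high probability.

On an open day of the random market, a customer sees $p$ items. These items and the opening of the day are independent of her preferences, so she trades with probability $p/(p+1)$. ∎

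Algorithm 2 ignores the possibility that customers absorb old items, although they may greatly outnumber the dealers. The following proposition shows that, when $w=n^{o(1)}$, using them cannot lower the threshold.

**Proposition 9.** *Suppose that $w=n^{o(1)}$ and $m\le(1-\delta)\ln n$. Under any deterministic mechanism that is SIC for every customer, each customer trades in the random market with probability $o(1)$.*

*Proof.* Fix a customer $i$ and the reports of the others. Call day $s$ *live* if $i$ trades with her day-$s$ window and some preferences. For such a day, let $x_s\ne e_i$ be the first item by name that she can obtain in this way. Neither notion depends on the values of agents of later days. Let $\nu_s$ be the number of other customers of day $s$.

*Claim.* If $s$ is live, at most $\nu_s$ of the items $x_r$ of earlier live days are rejected by all dealers of day $s$.

Suppose that there are $\nu_s+1$ such items. Let $J$ contain the other agents of days $1,\dots,s$, and agent $i$ with window $[0,T]$. We process the items one at a time. At each step we modify a new customer of day $s$, while preserving the fact that some report gives $x_s$ to $i$.

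Let $x_r$ be the current item, and give $i$ the preferences $x_s\succ_ix_r\succ_ie_i\succ_i\cdots$. By SIC, $z_s=x_s$. In $J_{<s-1}$, item $x_r$ is her favorite and she can obtain it by reporting day $r$. Thus $z_{s-1}=x_r$.

By Observation 2, $x_r$ goes to an agent $j$ of day $s$ who accepts it. She is not a dealer. Nor is she a previously modified customer, since those will accept only their endowment and a previously processed item.

Modify $j$ so that she accepts only $x_r$ and $e_j$. By SIC she still receives $x_r$, as she could otherwise report her former preferences. The instance $J_{<s-1}$ is unchanged, so $z_s\ne z_{s-1}$. By Observation 2, $z_s$ is an item of day $s$ that $i$ accepts, namely $x_s$. The invariant is preserved. We thus find $\nu_s+1$ distinct other customers of day $s$, which is impossible. This proves the claim.

Now fix $s$ in the random market. By Markov's inequality, $\nu_s<\frac12n^{\delta/4}$ with high probability. The sum $\sum_{j\in D_s}\ln(1/u_j)$ has mean $m$ and variance at most $2m$. By Chebyshev's inequality, with high probability,
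$$\prod_{j\in D_s}u_j\ \ge\ n^{-1+\delta/2}.$$

Condition on the days, on the $u_j$ and on the values of the agents of earlier days, assuming these two bounds. Suppose that at least $R=\lceil n^{1-\delta/4}\rceil$ live days precede $s$. Among the first $R$ items $x_r$, the number rejected by all of $D_s$ is binomial with mean at least $n^{\delta/4}$. It exceeds $\nu_s$ with high probability, and then $s$ is not live.

These estimates are uniform in $s$. The expected number of live days is therefore at most $R+o(T)$, which is $o(T)$ because $T=n^{1-o(1)}$. Agent $i$ trades only if her own day, which is independent and uniform, is live. ∎

## 7. Conclusion and Future Works

We determined when an online, individually rational mechanism can sustain trade in the random market, under two relaxations of strong incentive compatibility. Table 1 summarizes the results.

| Incentive requirement | Resource per day | Threshold | Impossibility | Mechanism |
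|---|---|---|---|---|
| Approximate SIC for all agents (randomized) | agents | $\Theta(\sqrt{\ln n\,\ln\ln n})$ | Prop. 3 | Props. 5 and 7 |
| Exact SIC for all customers (deterministic, $w=n^{o(1)}$) | dealers | $(1+o(1))\ln n$ | Prop. 9 | Prop. 8 |

*Table 1: Thresholds for sustained trade in the random market.*

Several questions remain. The constant $C_2$ in Theorem 1 is exponential in $1/\eta$, and we do not know whether this is necessary. The direct test for traps enumerates sequences of days, so it is open whether a polynomial-time mechanism attains the first threshold. Both impossibility proofs use an agent who may stay for the whole timeline, as the definition of SIC allows, and a cap on stays would change the problem. Finally, our incentive guarantees hold on all instances, but we have measured trade only for independent uniform preferences and one-day visits. Correlated preferences and overlapping visits may have different thresholds.
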